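\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\title{A short convergence proof for a gradient method with two dimensional quadratic termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient method of Li and Huang switches between the long Barzilai--Borwein stepsize and a cyclically reused short stepsize. We give a short proof that it converges $R$-linearly on strictly convex quadratics with rate $1-1/\kappa$, where $\kappa$ is the condition number of the Hessian. Two orthogonality relations provide all the required bounds on the short stepsize. The componentwise convergence estimate then follows from one induction on the iteration index. Our constants are no larger than those of Li and Huang when the cycle length is at least two and the weight function is nonincreasing. Examples show that their constants need a correction in general, which our theorem supplies. Finally, we give a second short proof of the rate, based on a weighted norm, whose constant does not depend on the dimension.
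\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let $\kappa=\lambda_n/\lambda_1$. A gradient method for minimizing $f(x)=\frac12x^TAx-b^Tx$ takes $x_{k+1}=x_k-\alpha_kg_k$ with $g_k=\nabla f(x_k)$, so that
\begin{equation}\label{rec}
g_{k+1}=(I-\alpha_kA)g_k .
\end{equation}
The steepest descent (SD) stepsize and the two stepsizes of Barzilai and Borwein (BB) \cite{BB} are
\[
\alpha_k^{SD}=\frac{g_k^Tg_k}{g_k^TAg_k},\qquad
\alpha_k^{BB1}=\alpha_{k-1}^{SD},\qquad
\alpha_k^{BB2}=\frac{g_{k-1}^TAg_{k-1}}{g_{k-1}^TA^2g_{k-1}} .
\]

Raydan \cite{Raydan} established global convergence of the BB method. Dai and Liao \cite{DaiLiao} showed that the convergence is $R$-linear, and Dai \cite{Dai03} extended this to a class of stepsizes. In 2021, Li and Sun \cite{LiSun} obtained the rate $1-1/\kappa$ for BB1 by bounding each eigencomponent of the gradient in terms of the preceding ones. Their argument was carried over in \cite{Note} to stepsizes with the so-called Property~B. Recently, Yang and Yuan \cite{YY1} used ergodic theory to identify $(\kappa-1)/(\kappa+1)$ as the sharp asymptotic rate of either BB rule. They also gave two proofs of $R$-linear convergence of BB methods by compactness \cite{YY2,YY3}.

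Another line of work, which goes back to Yuan \cite{Yuan}, inserts short stepsizes that give finite termination in two dimensions. Frassoldati et al.\ \cite{FZZ} found such a stepsize by maximizing the next SD stepsize. Li and Huang \cite{LH} applied this principle to a weighted form of the Dai--Yang stepsize \cite{DaiYang} and defined
\begin{equation}\label{def}
\tilde\alpha_k=\arg\max_{\alpha\in\mathbb{R}}F(\alpha),\qquad
F(\alpha)=\frac{\|\psi(A)(I-\alpha A)g_k\|^2}{\|\psi(A)A(I-\alpha A)g_k\|^2}.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm and $\psi$ is a positive function on $[\lambda_1,\lambda_n]$. (It is analytic in \cite{LH}, which we shall not need.) Their method takes either one BB1 step or $r$ equal short steps. Their main convergence result \cite[Theorem~6]{LH} bounds each eigencomponent of $g_k$ by an explicit multiple of $(1-1/\kappa)^k$.

We know of no proof of that result other than the one in \cite{LH}, which has three stages. An upper bound on $\tilde\alpha_k$ is derived from the root formula by a case distinction. Next, $\tilde\alpha_k$ is located in $[1/\lambda_n,1/\lambda_1]$ by factoring $F$ into two rational functions and analyzing their four critical points. Finally, following \cite{LiSun,Note}, an induction on the components is combined with a minimal counterexample in $k$ and an estimate of a quotient of spectral sums.

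In this paper, one orthogonality argument replaces the first two stages, and neither the root formula nor the auxiliary functions are used. For the third stage we keep the idea of Li and Sun that a component is controlled by the preceding ones, but obtain this control directly from the signs in one linear inequality. The proof is self-contained and covers every $r$ and $\psi$. It also reveals a term that is missing from the constants in \cite{LH}. If only the rate is wanted, the recursion over components can be dropped altogether: we show that $\|A^{-p}g_k\|\le(1-1/\kappa)^k\|A^{-p}g_0\|$ for an explicit $p$.

Section~\ref{sec:step} treats the short stepsize, and Section~\ref{sec:conv} proves the convergence theorem. These two sections contain the whole proof. The weighted norm estimate is given in Section~\ref{sec:norm}, the examples concerning the constants in Section~\ref{sec:ex}, and some closing comments in Section~\ref{sec:end}.

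\section{The short stepsize and its properties}\label{sec:step}

After an orthogonal change of variables, $A=\mathrm{diag}\{\lambda_1,\dots,\lambda_n\}$. We write $g_k^{(i)}$ for the $i$-th component of $g_k$.

Suppose that $g_k\neq0$ is not an eigenvector of $A$. Then the same is true of $u=\psi(A)g_k$. As in \cite{LH}, put $c_j=u^TA^ju$ and
\[
\phi_1=c_1c_4-c_2c_3,\qquad \phi_2=c_0c_4-c_2^2,\qquad \phi_3=c_0c_3-c_1c_2 .
\]
These three numbers are positive, because $c_{j+1}/c_j$ is strictly increasing in $j$ by the Cauchy--Schwarz inequality. The vector $(\phi_1,-\phi_2,\phi_3)$ is the cross product of $(c_0,c_1,c_2)$ and $(c_2,c_3,c_4)$, so it is orthogonal to both. With $q(z)=\phi_1-\phi_2z+\phi_3z^2$, this says
\begin{equation}\label{orth}
u^Tq(A)u=0,\qquad u^TA^2q(A)u=0 .
\end{equation}
Both identities occur in \cite{LH} as relations among the $c_j$. We shall use them with $q$ in factored form.

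The polynomial $q$ has two distinct real roots $\mu<\nu$. Otherwise it would be nonnegative with at most one zero, and the first identity would force $u$ to be an eigenvector. The signs of the coefficients give $\mu>0$. Now
\[
F(\alpha)=\frac{c_0-2c_1\alpha+c_2\alpha^2}{c_2-2c_3\alpha+c_4\alpha^2}
\]
has equal limits at $\pm\infty$, and $F'(\alpha)$ has the sign of $\phi_1\alpha^2-\phi_2\alpha+\phi_3=\phi_3(1-\mu\alpha)(1-\nu\alpha)$. Hence \eqref{def} is well defined and $\tilde\alpha_k=1/\nu$.

The next lemma contains all that we need to know about this stepsize.

\begin{lemma}\label{lem}
Let $g_k\ne0$ not be an eigenvector of $A$, and let $u=\psi(A)g_k$. Then
\[
\frac1{\lambda_n}\le\tilde\alpha_k\le\frac{y^Ty}{y^TAy}
\qquad\text{for every nonzero } y\in\mathrm{span}\{u,Au\}.
\]
\end{lemma}

\begin{proof}
Put $B=\nu I-A$ and $h=(A-\mu I)u\neq0$. By \eqref{orth}, both $u^Tq(A)u$ and $u^T(A^2-\mu^2I)q(A)u$ vanish. Since $q(A)=-\phi_3B(A-\mu I)$, this means
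\begin{equation}\label{orth2}
u^TBh=0,\qquad h^TB(A+\mu I)h=0 .
\end{equation}
If $\nu>\lambda_n$, then $B(A+\mu I)$ is positive definite, contrary to the second relation. Thus $\nu\le\lambda_n$.

Substitute $h=(\nu-\mu)u-Bu$ in the first relation and $A+\mu I=(\nu+\mu)I-B$ in the second. We get
\[
(\nu-\mu)\,u^TBu=\|Bu\|^2,\qquad (\nu+\mu)\,h^TBh=\|Bh\|^2 .
\]
So $u^TBu\ge0$, $h^TBh\ge0$ and $u^TBh=0$. Therefore $y^TBy\ge0$ on $\mathrm{span}\{u,h\}=\mathrm{span}\{u,Au\}$, which is the upper bound.
\end{proof}

\section{The gradient method and its convergence}\label{sec:conv}

We state the method of \cite{LH} with its cycle counter written out.

\begin{algorithm}\label{alg}
Given $x_0\in\mathbb{R}^n$, $\tau\in(0,1)$ and an integer $r\ge1$, take $\alpha_0=\alpha_0^{SD}$. Starting from $s=1$, choose the remaining stepsizes by repeating the following.
\begin{itemize}
\item If $\alpha_s^{BB2}/\alpha_s^{BB1}\ge\tau$, take $\alpha_s=\alpha_s^{BB1}$ and increase $s$ by $1$.
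\item Otherwise take $\alpha_s=\dots=\alpha_{s+r-1}=\tilde\alpha_{s-1}$ and increase $s$ by $r$.
\end{itemize}
Stop as soon as the gradient vanishes or meets a prescribed tolerance.
\end{algorithm}

All statements below refer to the iterates that are actually generated. If $\kappa=1$ then $g_1=0$, so we assume $\kappa>1$ and set
\[
\theta=1-\frac1\kappa,\qquad
\sigma_i=\max\Big\{\frac{\lambda_i}{\lambda_1}-1,\;1-\frac{\lambda_i}{\lambda_n}\Big\}.
\]

When $g_{s-1}$ is an eigenvector, $\alpha_s^{BB2}/\alpha_s^{BB1}=1>\tau$. Hence Lemma~\ref{lem} applies whenever $\tilde\alpha_{s-1}$ is used. In particular, all stepsizes lie in $[1/\lambda_n,1/\lambda_1]$, and so
\begin{equation}\label{mult}
1-\alpha_k\lambda_i\le\theta,\qquad |1-\alpha_k\lambda_i|\le\sigma_i
\qquad\text{for all } i \text{ and } k .
\end{equation}
Moreover, for each $k$ there are an index $v\in\{0,\dots,k\}$ and a weight $w$ such that
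\begin{equation}\label{key}
\sum_{j=1}^n(1-\alpha_k\lambda_j)\big(w(\lambda_j)g_v^{(j)}\big)^2\ge0 .
\end{equation}
They are chosen as follows.
\begin{itemize}
\item[(a)] For the SD step take $v=0$, and for a BB1 step take $v=k-1$. With $w\equiv1$, equality holds in \eqref{key}. Here $k+1-v\le2$.
\item[(b)] For a short step $\alpha_k=\tilde\alpha_{s-1}$ with $s\le k<s+r$, take $v=s$ and $w=\psi$. Then \eqref{key} is Lemma~\ref{lem} at index $s-1$ with $y=\psi(A)g_s=(I-\alpha_{s-1}A)\psi(A)g_{s-1}$. Here $k+1-v\le r$.
\end{itemize}

\begin{theorem}\label{main}
For every $\tau$, $r$ and $\psi$, the gradients generated by Algorithm~\ref{alg} satisfy
\begin{equation}\label{bound}
|g_k^{(i)}|\le C_i\theta^k,\qquad i=1,\dots,n,
\end{equation}
where $C_1=|g_0^{(1)}|$ and, for $i\ge2$,
\begin{equation}\label{Ci}
C_i=\max\Bigg\{|g_0^{(i)}|,\;\;
\frac{\sigma_i^r}{\theta^r\psi(\lambda_i)}\sqrt{\sum_{j<i}\psi^2(\lambda_j)C_j^2},\;\;
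\frac{\sigma_i^2}{\theta^2}\sqrt{\sum_{j<i}C_j^2}\Bigg\}.
\end{equation}
Thus the method either terminates or converges $R$-linearly with rate $1-1/\kappa$.
\end{theorem}

\begin{proof}
The bound holds for $k=0$. Assume that it holds for all components up to iteration $k$, and fix $i$. If $|1-\alpha_k\lambda_i|\le\theta$, then $|g_{k+1}^{(i)}|\le C_i\theta^{k+1}$ by \eqref{rec}.

Otherwise \eqref{mult} gives $1-\alpha_k\lambda_i<-\theta$ and $\sigma_i>\theta=\sigma_1$, so $i\ge2$. The coefficient $1-\alpha_k\lambda_j$ in \eqref{key} is then at most $\theta$ for $j<i$ and at most $-\theta$ for $j\ge i$. Hence
\[
\big(w(\lambda_i)g_v^{(i)}\big)^2\le\sum_{j<i}\big(w(\lambda_j)g_v^{(j)}\big)^2
\le\theta^{2v}\sum_{j<i}w^2(\lambda_j)C_j^2 .
\]
By \eqref{rec} and \eqref{mult},
\[
|g_{k+1}^{(i)}|\le\sigma_i^{k+1-v}|g_v^{(i)}|
\le\theta^{k+1}\Big(\frac{\sigma_i}{\theta}\Big)^{k+1-v}
\frac{1}{w(\lambda_i)}\sqrt{\sum_{j<i}w^2(\lambda_j)C_j^2}
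\le C_i\theta^{k+1}.
\]
The last inequality uses the third entry of \eqref{Ci} in case (a) and the second in case (b).
\end{proof}

In \cite[Theorem~6]{LH}, the bound \eqref{bound} is stated with the constants $\bar C_1=|g_0^{(1)}|$ and
\begin{equation}\label{Cbar}
\bar C_i=\max\Bigg\{\max_{0\le k<r}\frac{|g_k^{(i)}|}{\theta^k},\;\;
\frac{\max\{\sigma_i,\sigma_i^r\}}{\theta^r\psi(\lambda_i)}
\sqrt{\sum_{j<i}\psi^2(\lambda_j)\bar C_j^2}\Bigg\},\qquad i\ge2 .
\end{equation}
We recover these as follows.

\begin{corollary}\label{cor}
If $r\ge2$ and $\psi$ is nonincreasing, then $C_i\le\bar C_i$, and hence $|g_k^{(i)}|\le\bar C_i\theta^k$, for all $i$.
\end{corollary}

\begin{proof}
We have $\sigma_i^2/\theta^2\le\max\{\sigma_i,\sigma_i^r\}/\theta^r$ and $\psi(\lambda_j)/\psi(\lambda_i)\ge1$ for $j<i$. So if $C_j\le\bar C_j$ for all $j<i$, each entry of \eqref{Ci} is at most $\bar C_i$.
\end{proof}

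This includes the choice $\psi\equiv1$, $r=5$ implemented in \cite{LH}. Neither hypothesis of the corollary can be omitted: Section~\ref{sec:ex} shows that the bound with the constants \eqref{Cbar} is then false in general. What \eqref{Cbar} lacks is the third entry of \eqref{Ci}, which accounts for the BB1 steps.

\section{A bound independent of the dimension}\label{sec:norm}

The constants \eqref{Ci} and \eqref{Cbar} can grow exponentially with $n$. We now derive the rate from \eqref{mult} and \eqref{key} in a second way, which avoids this growth and does not use Theorem~\ref{main}. The idea is that a step can only amplify components with large eigenvalues, and a large negative power of $A$ makes these negligible. Let
\[
m=\max\{r,2\},\qquad
\omega=\frac{\max_i\psi(\lambda_i)}{\min_i\psi(\lambda_i)},\qquad
p=\frac{\log(\omega\kappa^{m+1})}{\log(1+\theta^2)} .
\]

\begin{theorem}\label{norm}
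The gradients generated by Algorithm~\ref{alg} satisfy
\[
\|A^{-p}g_k\|\le\theta^k\|A^{-p}g_0\|,\qquad\text{and hence}\qquad
\|g_k\|\le\kappa^p\theta^k\|g_0\| .
\]
\end{theorem}

\begin{proof}
Let $E_k=\theta^{-k}\|A^{-p}g_k\|$. It suffices to show that $E_{k+1}\le\max_{l\le k}E_l$. If $\alpha_k\lambda_n\le1+\theta$, then $\|I-\alpha_kA\|\le\theta$ and $E_{k+1}\le E_k$.

Otherwise $\alpha_k\lambda_1>(1+\theta)/\kappa=1-\theta^2$. So each $i$ satisfies either $|1-\alpha_k\lambda_i|\le\theta^2$ or $\lambda_i^{-1}<\alpha_k/(1+\theta^2)$. Splitting the components accordingly and using the definition of $p$, we obtain
\begin{equation}\label{split}
\|A^{-p}g_{k+1}\|\le\theta^2\|A^{-p}g_k\|+\frac{\alpha_k^p\|g_{k+1}\|}{\omega\kappa^{m+1}} .
\end{equation}
Take $v$ and $w$ from \eqref{key} and put $y=w(A)g_v$. Jensen's inequality for $z\mapsto z^{-2p}$ and \eqref{key} give
\[
\frac{y^TA^{-2p}y}{y^Ty}\ge\Big(\frac{y^TAy}{y^Ty}\Big)^{-2p}\ge\alpha_k^{2p},
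\]
and therefore $\alpha_k^p\|g_v\|\le\omega\|A^{-p}g_v\|$. Since every $\sigma_i$ is at most $\kappa-1=\kappa\theta$, we also have $\|g_{k+1}\|\le\kappa^m\theta^{k+1-v}\|g_v\|$. Insert these two bounds in \eqref{split} and divide by $\theta^{k+1}$. As $1/\kappa=1-\theta$, the result is
\[
E_{k+1}\le\theta E_k+(1-\theta)E_v\le\max_{l\le k}E_l . \qedhere
\]
\end{proof}

The last display is a discrete delay inequality of the type associated with Halanay \cite{Halanay}. For BB methods, $R$-linear convergence in Hilbert space is already known from \cite{AK,YY1}. Theorem~\ref{norm} applies to the adaptive method and has an explicit constant. For $\psi\equiv1$ and $\kappa\ge2$, it shows that $\|g_k\|\le\epsilon\|g_0\|$ after $O(\kappa\log(1/\epsilon)+r\kappa\log^2\kappa)$ iterations, whatever the value of $n$.

\section{Numerical examples}\label{sec:ex}

The following examples show why \eqref{Cbar} has to be modified. Both can be checked by hand.

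\begin{example}
Let $A=\mathrm{diag}\{1,25\}$, $g_0=(5,1)^T$ and $\tau=0.1$, so that $\theta=24/25$ and $\sigma_2=24$. We have $\alpha_0=\alpha_1^{BB1}=13/25$ and $\alpha_1^{BB2}/\alpha_1^{BB1}=25/169>\tau$. Hence $\alpha_1=13/25$, and
\[
g_1^{(2)}=-12,\qquad g_2^{(2)}=144,\qquad |g_2^{(2)}|/\theta^2=156.25 .
\]
For $r=1$ and $\psi\equiv1$, formula \eqref{Cbar} gives $\bar C_2=\max\{1,125\}$. For $r=2$ and $\psi(z)=z$, it gives $\bar C_2=\max\{1,12.5,125\}$. In both cases $|g_2^{(2)}|>\bar C_2\theta^2$.
\end{example}

\begin{example}
A longer cycle does not remove the problem. Fix any $r$, and let $\psi(z)=z^{r+1}$, $A=\mathrm{diag}\{1,\kappa\}$ with $\kappa\ge2$, $g_0=(1,2)^T$ and $\tau=1/\kappa$. Both BB stepsizes lie in $[1/\kappa,1]$, so no short step is taken. With $\rho_k=|g_k^{(2)}/g_k^{(1)}|$ and $\rho_{-1}=\rho_0=2$, \eqref{rec} gives the classical relations (see \cite{BB,Dai13})
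\[
\alpha_k=\frac{1+\rho_{k-1}^2}{1+\kappa\rho_{k-1}^2},\qquad
\rho_{k+1}=\frac{\rho_k}{\rho_{k-1}^2}.
\]
The sequence $\{\rho_k\}$ does not depend on $\kappa$. It is unbounded, because $\log\rho_k$ is a nonzero real solution of a linear recurrence with the nonreal characteristic roots $(1\pm\sqrt{-7})/2$ of modulus $\sqrt2$. Fix $k$ with $\rho_k>\max_{0\le l<r}\rho_l$ and let $\kappa\to\infty$. For each fixed $l$ we have $\alpha_l\to0$ and $g_l^{(1)}\to1$, so $|g_l^{(2)}|/\theta^l\to\rho_l$. The last entry of \eqref{Cbar} equals $1/\kappa$, so $\bar C_2\to\max_{0\le l<r}\rho_l$. Thus $|g_k^{(2)}|>\bar C_2\theta^k$ for large $\kappa$.
\end{example}

\section{Conclusions and discussions}\label{sec:end}

We have proved the rate $1-1/\kappa$ for the method of Li and Huang, for all values of its parameters and with explicit componentwise constants. The short stepsize enters only through Lemma~\ref{lem}: its reciprocal lies between the largest Rayleigh quotient on $\mathrm{span}\{u,Au\}$ and $\lambda_n$. Because the lemma covers this whole plane, a block of short steps can be compared with $g_s$ rather than $g_{s-1}$. This is what gives the exponent $r$, rather than $r+1$, in \eqref{Ci}.

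The same lemma explains the two dimensional quadratic termination in \cite[Theorem~1]{LH}. For $n=2$ the plane is all of $\mathbb{R}^2$, so $\tilde\alpha_k=1/\lambda_2$. The step $\alpha_k=\tilde\alpha_k$ therefore leaves a gradient that is an eigenvector, and one further SD or weighted Dai--Yang step reaches the minimizer.

The proof of Theorem~\ref{norm} applies to any stepsizes in $[1/\lambda_n,1/\lambda_1]$ that satisfy \eqref{key} with bounded delay and with weights of bounded ratio. For fixed $m$ and $\omega$, its constant is $\kappa^{O(\log\kappa)}$ as $\kappa\to\infty$. We do not know whether a fixed power of $\kappa$ would suffice for Algorithm~\ref{alg}.

\end{document}
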